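\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\mathtt{st}}
\newcommand{\rad}{\mathtt{rad}}
\newcommand{\fall}{\mathtt{fall}}
\newcommand{\rise}{\mathtt{rise}}

\title{Partitioning Bounded Semialgebraic Sets into Cylindrical Cells in Singly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An algorithm is given that partitions a bounded semialgebraic set into pairwise disjoint cylindrical cells, in the given coordinates and in singly exponential time. For $s$ integer polynomials of degree at most $d$ in $n$ variables, both the number of cells and the degrees of the polynomials describing them are $(sd)^{n^{O(1)}}$. No smoothness or genericity is assumed. The walls of the cells are continuous piecewise algebraic functions, and different cells need not be stacked in common cylinders. The result extends to unbounded sets if walls may take the values $\pm\infty$. In contrast, the sample-cell projection of Li and Xia is shown to produce doubly exponential degrees on suitable inputs, whichever sample is used.
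\end{abstract}

\section{Introduction}

A cylindrical cell is described one variable at a time: each $x_k$ equals a continuous function of the earlier variables or lies between two such functions. Cylindrical algebraic decomposition (CAD) \cite{Collins} partitions $\R^n$ into cells on which given polynomials are sign-invariant. It also stacks the cells in common cylinders. This lets it decide alternating quantifiers, and so forces doubly exponential size \cite{DH}.

Satisfiability solvers do not need the stacking. The search of Jovanovi\'c and de Moura \cite{JM} explains a conflict by one cell around a sample, and several methods build such a cell directly \cite{BK,LX,Levelwise}. Li and Xia \cite{LX} designed their sample-cell projection to do this at singly exponential cost. Their estimate, however, counts polynomials and does not bound degrees. This leaves a basic question. Once stacking is given up, can every sample be assigned to one of singly exponentially many disjoint sign-invariant cells, each of singly exponential description?

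Brown's non-uniform CAD \cite{NuCAD} drops the stacking but still iterates projections. The closest earlier result is the vertical decomposition of Chazelle, Edelsbrunner, Guibas and Sharir \cite{CEGS}. For $s$ polynomials of fixed degree in fixed dimension $n\ge4$ it has $O(s^{2n-4+\epsilon})$ cells \cite{Koltun}; see \cite{AES} for recent work. It also eliminates variables one by one, and its degree bound is doubly exponential in $n$. Basu, Pollack and Roy \cite{BPR08} obtain singly exponential covers by contractible sets, but these sets overlap and need not be cells. Bounded open definable sets have finite covers by open cells \cite{Wilkie05,EEP}, by proofs that give no singly exponential bound.

In this paper we answer the question affirmatively on bounded sets. For $s$ integer polynomials of degree at most $d$, we compute a sign-invariant partition of $[-1,1]^n$ into $(sd)^{n^{O(1)}}$ cells of degree $(sd)^{n^{O(1)}}$, deterministically and in singly exponential time (Theorem \ref{th:main}). The same holds on $\R^n$ if walls are continuous maps into $[-\infty,+\infty]$. To our knowledge, no earlier cell decomposition is singly exponential in both number and degree.

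Degrees square in a projection because the floor and the ceiling of a cell are both passed to the next level. We instead attach each vertical interval to a single \emph{marker}, and recurse only on the markers, whose equations grow slowly in degree. The main difficulty is to make the intervals tile exactly, with continuous endpoints, while markers appear and disappear. We give the markers weights that vanish as they disappear, and place each wall where the weights on its two sides balance. Recursion on critical loci comes from roadmap algorithms \cite{Canny,BPR08}. Stratification by successive derivatives is classical \cite{Boardman,GV}, and our treatment of singular sets borrows the approximation of boundaries by smooth level sets from Wilkie \cite{Wilkie99}.

Section \ref{sec:pre} fixes notation and complexity tools. Section \ref{sec:charts} partitions certain smooth sets, called charts, and Section \ref{sec:general} reduces the general case to charts. Section \ref{sec:compare} gives the comparison with sample-cell projection, and Section \ref{sec:end} concludes.

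\section{Notation}\label{sec:pre}

Throughout, $F\subset\Z[x_1,\ldots,x_n]$ consists of at most $s$ polynomials of degree at most $d$, with coefficients of bit size at most $\tau$, where $n,s,d\ge2$. We write $\pi_k$ for the projection onto the first $k$ coordinates, and $t_+=\max(t,0)$. Standard facts about semialgebraic sets can be found in \cite{BCR}.

\begin{definition}
The only {\em cell} of $\R^0$ is the point. A {\em cell} of $\R^k$ is a set
$$\{(z,y)\mid z\in B,\ y=\xi(z)\}\quad\text{or}\quad\{(z,y)\mid z\in B,\ \xi(z)<y<\eta(z)\},$$
where $B$ is a cell of $\R^{k-1}$ and $\xi<\eta$ are continuous semialgebraic functions $B\to\R$. The functions used at all levels are the {\em walls} of the cell.
\end{definition}

A quantity is {\em small} if it is at most $(sd)^{n^{O(1)}}$. A subset of $\R^N$, $N=n^{O(1)}$, is {\em simple} if we can compute from $F$, in $\tau^{O(1)}(sd)^{n^{O(1)}}$ bit operations, a quantifier-free formula for it with a small number of atoms, small degrees and bit size $\tau(sd)^{n^{O(1)}}$. A function is simple if its graph is. We use three rules.

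\begin{enumerate}[(S1)]
\item A set defined from a small family of simple sets by a prenex formula of small length, with $n^{O(1)}$ variables and $O(1)$ quantifier blocks, is simple. This is block quantifier elimination \cite[Theorem 14.16]{BPR}.
\item For a small family of simple subsets of $\R^N$, only a small number of membership patterns occur, and they can be listed \cite[Theorem 13.22]{BPR}. So a set is simple if membership in it can be read off from the pattern in small time.
\item If a simple set $X\subset\R^N\times\R^m$ has finite fibers over $\R^N$, then the fibers have small cardinality, with a bound independent of the coefficients. The $j$th point of the fiber in lexicographic order is a simple partial function.
\end{enumerate}

To see (S3) for $m=1$, close the defining polynomials under differentiation in the last variable. By Thom's lemma and (S2), $X$ is a small disjoint union of simple graphs, and these can be sorted by (S1) and (S2). For general $m$, treat each coordinate in this way and test all combinations of values.

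Each use of a rule enlarges the implied constants. We therefore only ever nest the rules to a depth bounded by an absolute constant.

\begin{lemma}\label{lem:path}
Let $X\subset\R^N\times[0,1]\times\R^n$ be simple, with finite fibers over $\R^N\times[0,1]$. The set of $(v,x,x')$ for which some continuous semialgebraic path $\sigma$ from $x$ to $x'$ satisfies $(v,t,\sigma(t))\in X$ for all $t\in[0,1]$ is simple. The resulting formula is valid over every real closed extension of $\R$.
\end{lemma}
\begin{proof}
Let $\sigma_j(v,t)$ be the $j$th point of the fiber. Call $t$ exceptional for $v$ unless $0<t<1$ and, near $t$, each $\sigma_j(v,\cdot)$ is either continuous or nowhere defined. There are finitely many exceptional values $t_0<t_1<\cdots$, and they are simple functions of $v$ by (S1) and (S3).

Between consecutive exceptional values, a path must follow one $\sigma_j$. Its existence is thus decided by a graph search from the simple conditions that say which $t_i$ and $\sigma_j$ are defined, which $\sigma_j$ give $x$ and $x'$, and whether $\sigma_j(v,t)\to\sigma_{j'}(v,t_i)$ as $t\to t_i$ from the left or right. Apply (S2). \hfill$\blacksquare$
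\end{proof}

A {\em spline} of class $C^r$ is a $C^r$ function on $\R^k$, given with a small partition of $\R^k$ into simple sets and a polynomial for each piece. On that piece, the function and the polynomial must have the same derivatives of orders $0,\ldots,r$. The polynomials obey the bounds in the definition of simple sets. Sums, products and derivatives are computed piece by piece. We shall differentiate $O(n^2)$ times in succession, and we fix $r=O(n^2)$ large enough for this.

The next lemma is an effective form of the proof of the finiteness theorem \cite[Theorem 2.7.2]{BCR}, using a {\L}ojasiewicz inequality as in \cite{Solerno}.

\begin{lemma}\label{lem:spline}
For a simple open set $O\subset(-1,1)^k$, $k\le n$, one can compute a $C^r$ spline $h_O$ that is positive on $O$ and zero elsewhere.
\end{lemma}
\begin{proof}
Write $O$ as a small union of sign conditions $\omega$ on its defining polynomials. Put
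$$e_\omega=\sum_{\omega(p)=0}p^2,\qquad G_\omega=\prod_{\omega(p)\ne0}(\omega(p)p)_+ ,\qquad X=[-1,1]^k\setminus O.$$
On the compact set $X$, $e_\omega=0$ implies $G_\omega=0$. So for $t>0$ the simple function
$$m(t)=\min\bigl(\{1\}\cup\{e_\omega(x)\mid x\in X,\ G_\omega(x)\ge t\}\bigr)$$
is positive and nondecreasing. Its description yields an integer polynomial $H$ with $H(t,m(t))=0$ and $H(t,0)\not\equiv0$.

There are a small $N>r$ and an integer $c_0$ of bit size $\tau(sd)^{n^{O(1)}}$ such that, for $0<t\le1/c_0$,
$$t^N/2\le|H(t,0)|=|H(t,0)-H(t,m(t))|\le c_0m(t).$$
Since $m$ is nondecreasing and $G_\omega$ is bounded on the cube, $G_\omega^N\le ce_\omega$ on $X$ for an integer $c$ with the same kind of bound. Choose $N$ and $c$ to work for all $\omega$, and take
$$h_O=\prod_i(1-x_i^2)_+^{r+1}\sum_\omega(G_\omega^N-ce_\omega)_+^{r+1}.$$
This is a spline with the required properties. \hfill$\blacksquare$
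\end{proof}

\section{Partitioning Charts}\label{sec:charts}

In this section we define charts, place markers on them, and construct the walls between the markers.

\begin{definition}
A {\em $k$-chart}, $0\le k\le n$, is a set
$$M=\{x\in\R^n\mid p_{k+1}(x)=\cdots=p_n(x)=0,\ q(x)\ne0\},$$
where the $p_i$ and $q$ are splines, $q$ vanishes outside $(-1,1)^n$, and the Jacobian $J=\det\partial(p_{k+1},\ldots,p_n)/\partial(x_{k+1},\ldots,x_n)$ has no zero on $M$. A {\em regular function} on $M$ is a quotient of splines whose denominator has no zero on $M$.
\end{definition}

The map $\pi_k:M\to\R^k$ is a local diffeomorphism with finite fibers, and $\{x\in M\mid |q(x)|\ge c\}$ is compact for $c>0$. By Lemma \ref{lem:spline}, every simple open subset of $(-1,1)^n$ is an $n$-chart.

Let $k\ge1$, and let $\partial$ be the vector field on $M$ that lifts $\partial/\partial x_k$. It acts on regular functions by
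$$\partial G=\frac1J\det\frac{\partial(G,p_{k+1},\ldots,p_n)}{\partial(x_k,\ldots,x_n)}.$$
Hence
$$M[G]=\{x\in M\mid G(x)=0,\ \partial G(x)\ne0\}$$
is a $(k-1)$-chart: take the numerator of $G$ as $p_k$, and multiply $q$ by the numerator of $\partial G$. Similarly, $M\cap\{G\ne0\}$ is a $k$-chart.

We call $y(x)=x_k$ the {\em height} of $x$. A {\em leaf} is a connected component of a fiber of $\pi_{k-1}$ on $M$, that is, a maximal integral curve of $\partial$. Height identifies a leaf with an interval $(l,u)$ and orders its points. Lying on the same leaf is a simple relation by Lemma \ref{lem:path}. We often use continuity of the flow: if $x_\nu\to x$ in $M$, then each compact segment of the leaf of $x$ is the uniform limit of the segments with the same heights on the leaves of the $x_\nu$.

\begin{remark}\label{rm:size}
Starting from one chart, we reach every chart and regular function of this section by $O(n^2)$ successive operations. Each operation applies $\partial$, forms a subchart as above, combines $O(n)$ functions arithmetically, or adds a polynomial from Lemma \ref{lem:generic}. None refines the spline partition. Each multiplies degrees by $n^{O(1)}$, and does the same to bit sizes up to a small additive term. Since $n^{O(n^2)}$ is small, all these objects are simple with common constants. Walls never enter the equations of a chart in this recursion.
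\end{remark}

\begin{lemma}\label{lem:generic}
Let $G$ be regular on a $k$-chart $M$, $k\ge1$. One can compute $P\in\Q[x_1,\ldots,x_k]$, of degree at most $2k$ in each variable, with small bit size and $|P|<1$ on $[-1,1]^k$, such that $g=G+P$ has the following properties.
\begin{enumerate}
\item The functions $g,\partial g,\ldots,\partial^kg$ have no common zero on $M$.
\item For each nonempty $A\subset\{0,\ldots,k\}$, the common zero set of the $\partial^ig$, $i\in A$, is a disjoint union of at most $k!$ charts of dimension less than $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $P=\sum\lambda_\alpha x^\alpha$ with $\alpha\in\{0,\ldots,2k\}^k$. Order the exponents lexicographically, with $\alpha_k$ most significant, and let $\one_j$ be the $j$th unit vector.

For each $A$ we build a tree whose shape does not depend on the $\lambda_\alpha$. A node of level $j$ has a chain of charts $M=M_k\supset\cdots\supset M_j$, with vector fields $\partial_k,\ldots,\partial_j$, and a set $\A$ of exponents whose entries before the $j$th vanish. For any exponent of this form put
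$$g_\alpha=\partial_j^{\alpha_j}\cdots\partial_k^{\alpha_k}g,$$
restricting to the next chart after each block of derivatives. At level $0$ we only restrict. The node represents the common zeros on $M_j$ of the $g_\alpha$, $\alpha\in\A$. The root has level $k$ and $\A=\{i\one_k\mid i\in A\}$.

A node with $\A=\emptyset$ is terminal and represents a chart. Otherwise let $\alpha=\max\A$. We shall arrange that
\begin{equation}\label{eq:generic}
g_{\alpha+i\one_j}\quad(0\le i\le j)\quad\text{have no common zero on }M_j.
\end{equation}
For $j=0$ this concerns $g_\alpha$ alone, and the node represents the empty set. For $j>0$ there is one child for each $\gamma=\alpha+i\one_j$, $0\le i<j$, with
$$M_{j-1}=M_j[g_\gamma],\qquad \A'=(\A\cup\{\alpha,\alpha+\one_j,\ldots,\gamma\})\setminus\{\gamma\}.$$
Under (\ref{eq:generic}), the children partition the set of their parent by the order of vanishing of $g_\alpha$ along $\partial_j$. This gives property 2. The root for $A=\{0\}$ gives property 1.

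It remains to choose the coefficients. Every member of $\A'$ is smaller than $\gamma$, and stays so when its entries before the $j$th are changed. So the exponents $\gamma$ that define a chain are decreasing, and they exceed all exponents in (\ref{eq:generic}) for that node. Moreover, the operator that defines $g_\beta$ kills $x^{\beta'}$ for $\beta'<\beta$ and sends $x^\beta$ to $\beta!$. For a fixed chain, therefore,
$$g_\beta=\beta!\,\lambda_\beta+(\text{a function involving only the }\lambda_{\beta'}\text{ with }\beta'>\beta).$$
By induction along the chain, $M_j$ depends only on coefficients whose exponents exceed those in (\ref{eq:generic}).

Choose the $\lambda_\beta$ in decreasing order of $\beta$, maintaining at every node
$$\dim\{x\in M_j\mid g_{\alpha+i\one_j}=\cdots=g_{\alpha+j\one_j}=0\}\le i-1,$$
where $\dim\emptyset=-1$. When $\beta=\alpha+i\one_j$ is reached, the set $X$ cut out in $M_j$ by the other equations is already fixed, and $\dim X\le i$. Only finitely many values of $\lambda_\beta$ give $\dim(X\cap\{g_\beta=0\})\ge i$. They form a simple set, since a set has dimension at least $i$ exactly when some projection onto $i$ coordinates has an interior point.

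By (S3), the number of forbidden values over all nodes has a small bound that does not depend on the earlier choices. So every $\lambda_\beta$ can be taken from one small list $0,1/L,2/L,\ldots$, fixed in advance, with $L$ small but large enough to make $|P|<1$. The case $i=0$ is (\ref{eq:generic}). \hfill$\blacksquare$
\end{proof}

Fix a $k$-chart $M$ with $k\ge1$, and put $\psi=\partial q/q$.

\begin{lemma}\label{lem:psi}
At both ends of every leaf, $|\psi|\to\infty$. For each $\delta>0$ there is $R$ such that every leaf segment whose heights span an interval of length $\delta$ contains a point with $|\psi|\le R$.
\end{lemma}
\begin{proof}
Since $\{|q|\ge c\}\cap M$ is compact, $q\to0$ at each end of a leaf. The Puiseux expansion of $q$ as a function of height gives the first claim.

Suppose the second fails. By semialgebraic choice there is a semialgebraic family of such segments, indexed by $t>0$, on which $|\psi|\ge1/t$. Let $q_t(v)$ be the value of $q$ at height $v\in[0,\delta]$ above the bottom of the segment. For each $v$ we have $q_t(v)\sim c_vt^{\alpha_v}$ as $t\to0$, with $c_v\ne0$ and $\alpha_v\in\Q$. As $[0,\delta]$ is uncountable, $\alpha_v=\alpha_{v'}$ for some $v\ne v'$. Then $\log|q_t(v)/q_t(v')|$ stays bounded. But by the mean value theorem its absolute value is at least $|v-v'|/t$. \hfill$\blacksquare$
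\end{proof}

Apply Lemma \ref{lem:generic} to $G=\partial(\psi^2)$ and put
$$\rho=\psi^2+\int_0^{x_k}P\,dx_k,\qquad g=\partial\rho,\qquad E_j=M[\partial^{j-1}g],\qquad E=\bigcup_{j=1}^kE_j.$$
The points of $E$ are the {\em markers}. They include all zeros of $g$. Since $|\rho-\psi^2|<1$, the function $\rho$ tends to $+\infty$ at both ends of each leaf. So a leaf carries markers $e_1<\cdots<e_N$ with $N\ge1$. The function $g$ is negative below $e_1$, positive above $e_N$, and of constant nonzero sign between consecutive markers.

For $A\subset\{0,\ldots,k\}$ let $S_A$ be the set of $x\in M$ at which $\partial^ig$, $0\le i\le k$, vanishes exactly for $i\in A$. Each $E_j$ is a union of sets $S_A$ with $A\ne\emptyset$. By Lemma \ref{lem:generic}, each such $S_A$ is a disjoint union of at most $k!$ charts of dimension less than $k$.

We first give each point a range of influence. For $x\le x'$ on a leaf, put
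\begin{align*}
\fall(x,x')&=(y(x')-y(x))\max_{x\le v\le v'\le x'}(\rho(v)-\rho(v')),\\
\rise(x,x')&=(y(x')-y(x))\max_{x\le v\le v'\le x'}(\rho(v')-\rho(v)),
\end{align*}
and define the simple functions
\begin{align*}
a(x)&=\inf\{y(x')\mid x'\le x,\ \rise(x',x)<1\},\\
b(x)&=\sup\{y(x')\mid x'\ge x,\ \fall(x,x')<1\}.
\end{align*}

\begin{lemma}\label{lem:reach}
The functions $a$ and $b$ are continuous on $M$. On each leaf:
\begin{enumerate}
\item they are nondecreasing, and $l\le a<y<b\le u$;
\item $b\to l$ at the lower end, and $a\to u$ at the upper end;
\item $a(e_1)=l$, $b(e_N)=u$, and $a(e_{i+1})<b(e_i)$ for $0<i<N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both $\fall$ and $\rise$ are continuous on a leaf, vanish on one-point segments, and increase with the segment, strictly so once they are positive. This gives 1. Item 2 follows because $\rho\to\infty$ at the ends.

We have $\fall=0$ where $\rho$ increases and $\rise=0$ where it decreases. This gives $a(e_1)=l$ and $b(e_N)=u$. According to the sign of $g$ between $e_i$ and $e_{i+1}$, it also gives $b(e_i)>y(e_{i+1})$ or $a(e_{i+1})<y(e_i)$. This proves 3.

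By symmetry it suffices to prove that $b$ is continuous. Let $x_\nu\to x$, and let $x'>x$ be on the leaf of $x$. Then $\fall(x,x')<1$ if $y(x')<b(x)$, and $\fall(x,x')>1$ if $y(x')>b(x)$. These inequalities persist on the leaves of the $x_\nu$. So $\liminf b(x_\nu)\ge b(x)$, and $b(x_\nu)\to b(x)$ if $b(x)<u$.

Suppose finally that $b(x)=u$ and that $b(x_\nu)>u+\delta$ along a subsequence. By Lemma \ref{lem:psi}, the leaf of $x_\nu$ has a point $x'_\nu$ of height in $[u,u+\delta]$ such that $\rho(x'_\nu)$ is bounded. The maximum of $\rho$ between $x_\nu$ and $x'_\nu$ tends to infinity, because $\rho\to\infty$ at the upper end of the leaf of $x$. Hence $\fall(x_\nu,x'_\nu)\to\infty$, contradicting $y(x'_\nu)<b(x_\nu)$. \hfill$\blacksquare$
\end{proof}

Next come the weights. We shall add up exponentially many of them, and a sum of that many algebraic functions could have doubly exponential degree. So we make them piecewise polynomial in the base coordinates.

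\begin{lemma}\label{lem:weight}
On each $E_j$ there is a continuous function $w_j>0$ such that $\{w_j\ge c\}$ is compact for all $c>0$. There is a small partition of $E_j$ into simple sets, on each of which $w_j$ is a polynomial in $x_1,\ldots,x_{k-1}$ with the bounds required of a spline.
\end{lemma}
\begin{proof}
For $k=1$ take $w_j=1$. Otherwise let $q_j\ne0$ be the inequation of the chart $E_j$. For $z\in\R^{k-1}$, list the values of $|q_j|$ on the fiber over $z$, with repetitions, as $v_1(z)\ge v_2(z)\ge\cdots$, and pad the list with zeros. Local sections show that $v_m$ is lower semicontinuous. It is also upper semicontinuous: $m$ distinct points of a fiber with $|q_j|\ge c>0$ can neither escape from $E_j$ nor merge in a limit.

So $O_m=\{v_m>v_{m+1}\}$ is a simple open set. For $e\in E_j$ over $z$, put
$$w_j(e)=\sum_{m\,:\,|q_j(e)|>v_{m+1}(z)}h_{O_m}(z).$$
Over $O_m$, the condition on $m$ is equivalent to $|q_j(e)|\ge v_m(z)$, so it is both open and closed. Outside $O_m$ the summand vanishes. Hence $w_j$ is continuous. The last $m$ with $v_m(z)=|q_j(e)|$ contributes a positive term.

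If $w_j\ge c$ along a sequence, then along a subsequence one fixed summand is bounded away from zero. The base points then accumulate in $O_m$, so $|q_j|\ge v_m$ is bounded away from zero on a further subsequence, which accumulates in $E_j$. This proves compactness. The last assertion follows from (S2). \hfill$\blacksquare$
\end{proof}

Give a marker $e$ the mass $\sum_{j:e\in E_j}w_j(e)$. Write $\mu[x,x']$ for the total mass of a leaf segment, and $\mu(x,x']$ if $x$ is omitted. All markers of a leaf have the same base point, so these functions are simple by Lemma \ref{lem:weight}, (S3) and (S2).

\begin{theorem}\label{th:walls}
One can assign to every leaf numbers $l=\theta_0<\theta_1<\cdots<\theta_N=u$ such that the functions $\theta^-(e_i)=\theta_{i-1}$ and $\theta^+(e_i)=\theta_i$ on $E$ are simple, and are continuous on every $S_A\subset E$.
\end{theorem}
\begin{proof}
For $1\le i\le N$ put
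\begin{align*}
U_i(t)&=\max_{h\le i}\ \mu[e_h,e_i]\,(b(e_h)-t)_+,\\
D_i(t)&=\max_{h>i}\ \mu[e_{i+1},e_h]\,(t-a(e_h))_+,
\end{align*}
with $D_N=0$. The function $U_i$ is positive exactly for $t<b(e_i)$, and strictly decreasing there. For $i<N$, the function $D_i$ is positive exactly for $t>a(e_{i+1})$, and strictly increasing there. By Lemma \ref{lem:reach}, for $0<i<N$ the equation $U_i=D_i$ has a unique solution $\theta_i$, and
$$l\le a(e_{i+1})<\theta_i<b(e_i)\le u.$$
Since $U_i(\theta_i)>0$ and $e_{i+1}$ has positive mass, $U_{i+1}(\theta_i)>U_i(\theta_i)$. Also $D_{i+1}\le D_i$. Hence the $\theta_i$ increase strictly.

As $a$ and $b$ are nondecreasing, for $e=e_i$ we can rewrite $U_i(t)$ and $D_i(t)$ as maxima over all points of the leaf:
$$U(e,t)=\max_{x\le e}\mu[x,e](b(x)-t)_+,\qquad D(e,t)=\max_{x\ge e}\mu(e,x](t-a(x))_+.$$
For every $i$, including $i=N$, we have $\theta^+(e)\le b(e)$ and
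\begin{equation}\label{eq:balance}
t<\theta^+(e)\iff U(e,t)>D(e,t).
\end{equation}
In particular $\theta^+$ is simple.

Let $e^\nu\to e$ within $S_A$. For $x$ on the leaf of $e$, let $x^\nu$ be the point of the same height on the leaf of $e^\nu$. We claim that if $x\notin E$, then the mass between $x^\nu$ and $e^\nu$ tends to the mass between $x$ and $e$. This holds whether $e^\nu$ and $e$ are both counted or both omitted.

To see this, fix $j$. Near each of its points on the limit segment, $E_j$ is a graph over $\R^{k-1}$. So the leaf of $e^\nu$ has exactly one nearby point of $E_j$, and its weight converges. The points $e^\nu$ and $e$ belong to the same sets $E_j$, so if $e\in E_j$ the point near $e$ is $e^\nu$ itself. The other points of $E_j$ on the moving segment are bounded in number. Their weights tend to zero, since otherwise Lemma \ref{lem:weight} would make them accumulate at a point of $E_j$ on the limit segment. The claim follows.

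Now fix $t\in(l,u)$. We show that $U(e^\nu,t)\to U(e,t)$. Testing with points $x\notin E$ just below a maximizer gives $\liminf U(e^\nu,t)\ge U(e,t)$. For the reverse inequality, Lemma \ref{lem:reach} provides $x_0<e$ with $b(x_0)<t$. For large $\nu$, points below $x_0^\nu$ contribute zero. So we may choose maximizers that converge, along a subsequence, to some $x\in[x_0,e]$. Take $\bar x\notin E$ just below $x$. The masses at the maximizers are eventually at most $\mu[\bar x^\nu,e^\nu]$, which tends to $\mu[\bar x,e]=\mu[x,e]$. As $b$ is continuous, $\limsup U(e^\nu,t)\le U(e,t)$. The same argument above $e$, using $a\to u$, gives $D(e^\nu,t)\to D(e,t)$.

By (\ref{eq:balance}), $\liminf\theta^+(e^\nu)\ge\theta^+(e)$. If $e$ is not the last marker, then $U(e,t)<D(e,t)$ for $\theta^+(e)<t<u$, which gives the matching upper bound. If $e$ is the last marker, that bound follows from
$$\theta^+(e^\nu)\le b(e^\nu)\to b(e)=u=\theta^+(e).$$
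Reversing the height exchanges the roles of $U$ and $D$, and gives the statements for $\theta^-$. \hfill$\blacksquare$
\end{proof}

We can now tile each leaf. The marker $e_i$ {\em owns} the points with heights in $(\theta_{i-1},\theta_i)$; it need not be one of them. For $0<i<N$, the point of height $\theta_i$ is owned by $e_i$ if $g<0$ between $e_i$ and $e_{i+1}$, and by $e_{i+1}$ otherwise. Every point of $M$ has exactly one owner. The rule is local: a marker owns its upper endpoint exactly when $g<0$ just above the marker, and its lower endpoint exactly when $g>0$ just below the marker. This is correct for $e_1$ and $e_N$ too, by the signs of $g$ at the ends of the leaf.

\begin{example}
Suppose $k=2$ and $g=y^2-z$ near the origin. For $z\le0$ there is one marker there, at $y=0$, and it owns an interval of the form $[\cdot,\cdot)$. For $z>0$ the markers $-\sqrt z$, $0$, $\sqrt z$ own intervals of the forms $[\cdot,\cdot]$, $(\cdot,\cdot]$, $(\cdot,\cdot)$, whose union again has the form $[\cdot,\cdot)$. The masses of $\pm\sqrt z$ tend to zero with $z$, so their appearance causes no jump in the walls of other markers.
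\end{example}

\begin{theorem}\label{th:chart}
Let $M$ be a $k$-chart.
\begin{enumerate}
\item $M$ is a disjoint union of a small number of simple cells.
\item $M$ is a union of a small number of simple cells whose images under $\pi_k$ are open.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on $k$. A $0$-chart is finite and is split into points by (S3).

For 1, split $E$ into at most $2^{k+1}k!$ charts of smaller dimension, each inside some $S_A$, and partition these into cells. Such a cell $C$ has finite fibers over $\R^{k-1}$. So it is the image of a continuous section $z\mapsto e(z)$ over a cell $B\subset\R^{k-1}$. By Theorem \ref{th:walls},
$$\{(z,y)\mid z\in B,\ \theta^-(e(z))<y<\theta^+(e(z))\}$$
is a cell. Send $(z,y)$ to the point of height $y$ on the leaf of $e(z)$. This is a continuous semialgebraic section of $\pi_k$, so its image is a cell in $M$.

The first nonvanishing function among $g,\ldots,\partial^kg$ is the same throughout $C$, and its sign is constant because $C$ is connected. So either all markers of $C$ own their upper endpoint or none does, and likewise for the lower endpoint. The owned endpoints form at most two further cells. Since every point has one owner, all these cells together partition $M$.

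For 2, cover the $(k-1)$-charts $E_j$ by induction, and use the walls $a,b$ in place of $\theta^-,\theta^+$. By Lemma \ref{lem:reach} the intervals $(a(e_i),b(e_i))$ cover $(l,u)$.

The recursion visits $2^{n^{O(1)}}$ charts, uniformly simple by Remark \ref{rm:size}. Each point of a $0$-chart gives rise to at most $3^n$ cells. Each cell consists of the endpoints of the chains $x^{(0)},\ldots,x^{(m)}$, $m\le n$, that start at one such point and satisfy one condition per step. The condition says that $x^{(i+1)}$ is on the leaf of $x^{(i)}$ in a specified chart, at a height between its two walls or on a specified owned wall. It refers to that chart alone and is simple. So a single existential block with at most $n^2$ variables defines the cell, and (S1) applies. Empty sets are discarded. \hfill$\blacksquare$
\end{proof}

\section{Partitioning Semialgebraic Sets}\label{sec:general}

In this section we cut $Q=[-1,1]^n$ into sign-invariant pieces that are parametrized by charts. Add the polynomials $1-x_i^2$ to $F$. For $I\subset\{1,\ldots,n\}$, the space $\R^I$ has the coordinates $x_i$, $i\in I$, in increasing order. The results of Section \ref{sec:charts} apply in it unchanged.

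\begin{definition}
A map $\varphi$ from a subset of $\R^I$ to $Q$ is {\em adapted} if it is a continuous section of $x\mapsto x_I$, each $\varphi_j$ depends only on the $x_i$ with $i\le j$, and $F$ is sign-invariant on its image. A {\em sheet} is an adapted semialgebraic map on an open cell $C\subset(-1,1)^I$.
\end{definition}

A sheet sends each cell $C'\subset C$ to a cell of $\R^n$. At a level $j\in I$ the image has the walls of $C'$, and at a level $j\notin I$ it is the graph of $\varphi_j$. Note also that a locally adapted map on an open cell is adapted, because the cell and its fibers over initial coordinates are connected.

Instead of taking singular loci repeatedly, we take limits of smooth level sets. Let $K\supset\R$ be a real closed field with positive elements $\varepsilon_1,\ldots,\varepsilon_n$, where $\varepsilon_i$ is infinitesimal over $\R(\varepsilon_{i+1},\ldots,\varepsilon_n)$. Let $K_c\subset K$ be the real closure of $\R(\varepsilon_1,\ldots,\varepsilon_c)$. For $c<n$, every infinitesimal of $K_c$ is smaller than $\varepsilon_{c+1}$. We write $\st$ for the standard part of a point bounded over $\R$. The sign of a real polynomial in the $\varepsilon_i$ is that of its first nonzero coefficient in a lexicographic order. This gives one more rule.
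\begin{enumerate}
\item[(S4)] If $X\subset\R^N\times\R^n$ is simple, so is the set of real $v$ for which $(v,\varepsilon_1,\ldots,\varepsilon_n)$ lies in the extension of $X$ to $K$.
\end{enumerate}

We define {\em words} $\gamma=(A_1/B_1,\ldots,A_c/B_c)$ of rational functions recursively, starting with the empty word. For $|I|=n-c$, let $\Delta_I$ be the minor, on the columns outside $I$, of the matrix with rows $B_i\nabla A_i-A_i\nabla B_i$. The {\em tests} of $\gamma$ are
$$f^2\quad(f\in F),\qquad\qquad \Delta_I^2\Big/\sum_{|I'|=n-c}\Delta_{I'}^2\quad(|I|=n-c).$$
If $c<n$ and the denominator is not the zero polynomial, appending any test to $\gamma$ gives a word. Each step multiplies degrees by $O(n)$, so the number of words and their degrees are small. Put
$$Y_\gamma=\{x\in K^n\mid A_i(x)=\varepsilon_iB_i(x),\ 1\le i\le c\}.$$

Neither the $B_i$ nor $\sum\Delta_I^2$ vanish anywhere on $Y_\gamma$. For the $B_i$ this follows by induction on $c$. For the sum it follows from Sard's theorem, since $\varepsilon_1,\ldots,\varepsilon_c$ are algebraically independent over $\R$. So $Y_\gamma$ is closed, and is smooth of dimension $n-c$ or empty.

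Let $L_\gamma$ be the set of real points at infinitesimal distance from $Y_\gamma$. It is closed, and it is simple by (S1) and (S4). The compact simple sets
$$W_c=Q\cap\bigcup_{|\gamma|\ge c}L_\gamma$$
satisfy $Q=W_0\supset W_1\supset\cdots\supset W_n$, and $W_n$ is finite.

\begin{lemma}\label{lem:sheets}
For each $c<n$ there is a small family of simple sheets $\varphi_\alpha:C_\alpha\to Q$ with the following property. Every compact subset of $W_c\setminus W_{c+1}$ is contained in $\bigcup_\alpha\varphi_\alpha(T_\alpha)$ for some compact sets $T_\alpha\subset C_\alpha$.
\end{lemma}
\begin{proof}
For $|\gamma|=c$ and $|I|=n-c$, put $Y_{\gamma,I}=Y_\gamma\cap\{\Delta_I\ne0\}$. Its projection to $K^I$ is a local homeomorphism, and its fibers have at most $m_0$ points for a small $m_0$. Two continuous semialgebraic sections over a convex set coincide if they agree at one point.

Consider such a section $\sigma$ over an open ball of $K^I$ with real center $z$ and real radius $t\le1$. Call it {\em good} if $\st\circ\sigma$ is defined and adapted on the real points of the ball. For $x\in Y_{\gamma,I}$ over a real point $z$, let $\rad(x)$ be the supremum of the radii of good sections centered at $z$ and passing through $x$, or $0$ if there are none. Restricting to smaller balls gives
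\begin{equation}\label{eq:rad}
\rad(\sigma(z'))\ge t-|z-z'|
\end{equation}
for real $z'$ in the ball.

{\em Good sections exist.} Let $a_0\in W_c\setminus W_{c+1}$. Choose a real $t_0>0$ such that the closed ball of radius $2t_0$ around $a_0$ misses every $L_{\gamma'}$ with $|\gamma'|>c$. Let $B$ be this ball over $K$.

For $|\gamma|=c$, no test of $\gamma$ takes the value $\varepsilon_{c+1}$ on $Y_\gamma\cap B$. Its set of values there is a finite union of points and intervals with endpoints in $K_c$. So it omits an interval that reaches from an infinitesimal to a real $\kappa>0$. We may use one $\kappa$ for all words and tests. On a semialgebraically connected component of $Y_\gamma\cap B$, each test is therefore either infinitesimal everywhere or at least $\kappa$ everywhere.

Let $a\in W_c$ with $|a-a_0|<t_0$. Then $a=\st(x)$ for a point $x$ in such a component $\Gamma$. The tests $\Delta_I^2/\sum\Delta_{I'}^2$ add up to $1$, so at least one is not infinitesimal on $\Gamma$. Among these choose $I$ with $\sum_{i\in I}i$ least. Along $\Gamma$, Cramer's rule gives
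$$\frac{\partial x_j}{\partial x_i}=\pm\frac{\Delta_{(I\setminus\{i\})\cup\{j\}}}{\Delta_I}\qquad(i\in I,\ j\notin I).$$
These derivatives are at most $\kappa^{-1/2}$ in absolute value, and are infinitesimal if $j<i$.

Since $Y_\gamma$ is closed, a segment starting at $x_I$ can be lifted for as long as the lift stays in $B$, and the slope bound keeps lifts of short segments in $B$. Thus $\Gamma$ contains the image of a section $\sigma$ through $x$ over a ball of real radius $2t_1$ around $x_I$, where $0<t_1\le1$ depends only on $t_0,\kappa,n$. This is the usual quantitative inverse function theorem, transferred to $K$.

Restrict $\sigma$ to the ball of radius $t_1$ around $a_I$. The map $\st\circ\sigma$ is Lipschitz and sends $a_I$ to $a$. Its $j$th coordinate does not depend on $x_i$ for $i>j$. By the test $f^2$, each $f\in F$ vanishes everywhere or nowhere on its connected image. So $F$ is sign-invariant there, and in particular the image lies in $Q$. Hence $a$ is the standard part of a point over $a_I$ with $\rad\ge t_1$. By compactness, one $t_1$ serves for all $a$ in a given compact subset of $W_c\setminus W_{c+1}$.

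{\em Good sections assemble into sheets.} Fix $\gamma$ and $I$. List the values of $\rad$ over a real point $z$ as $R_1(z)\ge R_2(z)\ge\cdots$, padded with zeros. By (\ref{eq:rad}) and uniqueness of sections, each $R_m$ is $1$-Lipschitz. So $O_m=\{R_m>R_{m+1}\}$ is an open subset of $(-1,1)^I$.

Let $z\in O_m$ and $R_{m+1}(z)<t<R_m(z)$. The $m$ points of largest $\rad$ over $z$ have good sections of radius $t$. If $2|z-z'|<t-R_{m+1}(z)$, their values at $z'$ satisfy
$$\rad\ge t-|z-z'|>R_{m+1}(z)+|z-z'|\ge R_{m+1}(z').$$
They are therefore the $m$ points of largest $\rad$ over $z'$. With these sections as local trivializations, the selected points form an $m$-fold covering space of $O_m$.

Cover $O_m$ by open cells, using Theorem \ref{th:chart}(2). A cell is contractible, so the covering has $m$ sections over it. Their standard parts are locally adapted, hence adapted. These maps, for all $\gamma,I,m$, are our sheets.

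A point with $\rad\ge t_1$ is among the first $m$ for some $m$ with $R_m-R_{m+1}\ge t_1/m_0$, since the differences from its position onward add up to its $\rad$. The set $\{R_m-R_{m+1}\ge t_1/m_0\}$ is compact, so it is a union of compact subsets of the open cells covering $O_m$. This gives the sets $T_\alpha$.

{\em Complexity.} Label the points of the fibers by (S3), treating the $\varepsilon_i$ as parameters. A section over a ball is obtained by lifting radial segments, so Lemma \ref{lem:path} describes it. Goodness, $\rad$ and $O_m$ are then simple by a bounded number of uses of the rules.

Linear interpolation between walls gives a simple homeomorphism from an open cube onto any simple open cell. The images of the segments from the center of the cube form a simple family of paths. The lift of such a path to the covering passes through finitely many good sections, so it extends to the unique lift to $Y_{\gamma,I}$ over $K$. Thus Lemma \ref{lem:path}, (S4) and (S1) show that the sheets are semialgebraic and simple. \hfill$\blacksquare$
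\end{proof}

Sheets may overlap and cross. To obtain a partition we trim them so that they can be removed one after another.

\begin{theorem}\label{th:main}
Let $F\subset\Z[x_1,\ldots,x_n]$ consist of at most $s$ polynomials of degree at most $d$ and bit size at most $\tau$. Then $[-1,1]^n$ has a partition into $(sd)^{n^{O(1)}}$ cells, on each of which $F$ is sign-invariant. The cells and the graphs of their walls have quantifier-free descriptions with $(sd)^{n^{O(1)}}$ atoms, of degree $(sd)^{n^{O(1)}}$ and bit size $\tau(sd)^{n^{O(1)}}$. A deterministic algorithm computes them in $\tau^{O(1)}(sd)^{n^{O(1)}}$ bit operations.
\end{theorem}
\begin{proof}
Fix $c<n$, put $V=W_c\setminus W_{c+1}$, and take the sheets of Lemma \ref{lem:sheets}. Let $d_\alpha(z)$ be the distance from $z$ to the complement of $C_\alpha$. Define
\begin{align*}
m(a)&=\max\{d_\alpha(z)\mid\varphi_\alpha(z)=a\}&&(a\in V),\\
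\delta(a)&=\inf\bigl(\{1\}\cup\{m(a')+|a-a'|\mid a'\in V\}\bigr)&&(a\in Q).
\end{align*}
By Lemma \ref{lem:sheets}, $m$ is bounded away from zero on compact subsets of $V$. So the simple continuous function $\delta$ is positive outside $W_{c+1}$, and $\delta\le m$ on $V$.

The open set $\Omega_\alpha=\varphi_\alpha^{-1}(Q\setminus W_{c+1})$ is the union of its open subsets
$$O=\{d_\alpha>\tfrac12\,\delta\circ\varphi_\alpha\},\qquad O'=\{d_\alpha<\delta\circ\varphi_\alpha\}.$$
View it as a chart with $q=h_O+h_{O'}$. Apply Lemma \ref{lem:generic} to $G=(h_O-h_{O'})/q$, call the resulting function $g_\alpha$, and put
$$N_\alpha=\varphi_\alpha(\{z\in\Omega_\alpha\mid g_\alpha(z)\ge0\}).$$
Outside $O'$ we have $G=1$ and so $g_\alpha>0$. Since $\delta\le m$, the sets $N_\alpha$ cover $V$.

Outside $O$ we have $G=-1$ and so $g_\alpha<0$. This implies that $N_\alpha\cup W_{c+1}$ is closed. Indeed, let points $\varphi_\alpha(z_\nu)$ of $N_\alpha$ tend to $a\notin W_{c+1}$. Their projections $z_\nu$ tend to a point $z$ with $d_\alpha(z)\ge\delta(a)/2>0$. So $z\in C_\alpha$ and $\varphi_\alpha(z)=a$. Then $z\in\Omega_\alpha$ and $g_\alpha(z)\ge0$, that is, $a\in N_\alpha$.

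List first the points of $W_n$, then the sets $N_\alpha$ for $c=n-1$, then those for $c=n-2$, and so on. By induction, every initial part of the list has closed union, and the union contains $W_c$ once level $c$ is finished. The whole list has union $Q$.

Let $X_\alpha$ be the union of the sets before $N_\alpha$. The points of $W_n$ and the sets $N_\alpha\setminus X_\alpha$ partition $Q$. The sets in the list were constructed independently of one another, so $\Omega'_\alpha=\varphi_\alpha^{-1}(Q\setminus X_\alpha)$ is a simple open subset of $\Omega_\alpha$. We have
$$N_\alpha\setminus X_\alpha=\varphi_\alpha(\Omega'_\alpha\cap\{g_\alpha>0\})\ \sqcup\ \varphi_\alpha(\Omega'_\alpha\cap\{g_\alpha=0\}).$$
The first parameter set is simple and open, hence a chart. The second is a disjoint union of at most $n!$ charts: use Lemma \ref{lem:generic} with $A=\{0\}$, and multiply each inequation by $h_{\Omega'_\alpha}$.

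Partition all these charts by Theorem \ref{th:chart}(1) and apply $\varphi_\alpha$. The images are disjoint sign-invariant cells. Only a bounded number of constructions have been nested, so there is a small number of cells and each is simple. Their walls are the infima and suprema of the fibers of their projections, and are simple by (S1). \hfill$\blacksquare$
\end{proof}

\begin{corollary}\label{cor:all}
The conclusions of Theorem \ref{th:main} hold for every bounded set that is a union of sign conditions on $F$. They hold for $\R^n$ if the walls $\xi<\eta$ of an open interval are allowed to be continuous maps into $[-\infty,+\infty]$.
\end{corollary}
\begin{proof}
Substitute $x_i=t_i/(1-t_i^2)$, clear denominators, and add the polynomials $1-t_i^2$. The degrees become at most $2nd$. Apply Theorem \ref{th:main} and map the cells inside $(-1,1)^n$ back to $\R^n$. The substitution is an increasing homeomorphism in each coordinate, so it preserves the form of the cells. A bounded cell has finite walls. \hfill$\blacksquare$
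\end{proof}

\begin{remark}
For one polynomial $f$ of degree $d$, the set $\{f\ne0\}\cap(-1,1)^n$ is a chart with $q=f\prod(1-x_i^2)_+^{r+1}$. All charts derived from it have polynomial equations on the cube, of degree at most $2^{n^{O(1)}}d$. By B\'ezout's inequality, Theorem \ref{th:chart} partitions this set into at most $2^{n^{O(1)}}d^n$ cells. The exponent of $d$ is optimal, since a grid of hyperplanes leaves at least $\lfloor d/n\rfloor^n$ components.
\end{remark}

\section{Comparison with Sample-Cell Projection}\label{sec:compare}

The construction of Li and Xia \cite{LX} computes sets $F_{n-1},\ldots,F_1$ of irreducible integer polynomials, starting from the set $F_n$ of irreducible factors of the input. For every sample, $F_{i-1}$ contains the irreducible factors of the discriminants in $x_i$ of the members of $F_i$. This property alone rules out the degree bound of Theorem \ref{th:main}.

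\begin{theorem}\label{th:lower}
Let $n\ge2$ and $d\ge2^{n-1}$. There is $f\in\Z[x_1,\ldots,x_n]$, of degree $d$ and bit size $d^{O(1)}$, such that for the input $\{f\}$ and every sample, $F_1$ contains a polynomial of degree at least $\binom d{2^{n-1}}$.
\end{theorem}
\begin{proof}
Let $L_1,\ldots,L_d$ be affine forms that are monic in $x_n$, at first with indeterminate remaining coefficients. For a tuple $T$ of $2^m$ distinct indices, $1\le m<n$, with halves $T'$ and $T''$, let $L_T$ be $L_{T'}-L_{T''}$ divided by its coefficient of $x_{n-m}$.

For fixed $L_{T''}$, the map $L_{T'}\mapsto L_T$ is onto the monic forms in $x_1,\ldots,x_{n-m}$, and the same holds with the halves exchanged. By induction, all denominators are nonzero rational functions, and $L_i\mapsto L_T$ is dominant for each $i\in T$ when the other forms are generic. So $L_T$ depends on exactly those $L_i$ with $i\in T$, and tuples with different underlying sets give different forms. A specialization keeps the denominators nonzero and these forms distinct if it avoids one hypersurface of degree $d^{O(2^n)}$.

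Let $\zeta_1,\ldots,\zeta_d$ be the roots of $t^d-t-1$, whose Galois group is the full symmetric group \cite{Osada}. Specialize to
$$L_i=x_n+c_{n-1}(\zeta_i)x_{n-1}+\cdots+c_1(\zeta_i)x_1+c_0(\zeta_i),$$
where the $c_j\in\Z[t]$ have degree less than $d$. The Vandermonde matrix is invertible, so the hypersurface can be avoided with coefficients of absolute value at most $d^{O(2^n)}$. Then $f=\prod L_i$ is an integer polynomial of bit size $d^{O(1)}$.

For each $m$, the Galois group permutes the $L_T$ with $|T|=2^m$ transitively. The product of the distinct ones is thus a rational multiple of an irreducible integer polynomial $f_m$. Up to a nonzero constant, the discriminant of $f_m$ is the product of the differences of its linear factors, so it is divisible by $f_{m+1}$. Since $f_0\in F_n$, we obtain $f_{n-1}\in F_1$. Its degree is at least the number of index sets of size $2^{n-1}$. \hfill$\blacksquare$
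\end{proof}

\begin{example}
Take $d=2^n$. Sample-cell projection then produces a polynomial of degree at least $2^{2^{n-1}}$, for every sample. On the same input, Corollary \ref{cor:all} computes an entire partition in time $2^{n^{O(1)}}$.
\end{example}

\begin{remark}
Let $S$ be the solution set of a polynomial formula of small length over $F$. Each $\pi_k(S)$ is simple, so Corollary \ref{cor:all} partitions $\R^k$ compatibly with it. A partial sample that cannot be extended then lies in exactly one cell, and no point of that cell can be extended. A search that learns the negations of these cells needs only singly exponentially many lemmas, each of singly exponential size. This uses block elimination, so it gives no new bound for satisfiability itself.
\end{remark}

\section{Conclusions}\label{sec:end}

Bounded semialgebraic sets can be partitioned into cylindrical cells in singly exponential time, with singly exponential degrees and in any prescribed order of the variables. Neither the cylindrical shape of the cells nor their disjointness forces the doubly exponential cost of CAD.

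The walls we construct are continuous and piecewise algebraic. We do not know whether they can be made analytic root functions, as in sample-cell projection. For unbounded sets, we do not know whether each wall can be made either finite everywhere or infinite everywhere. No frontier condition is claimed, the exponent $n^{O(1)}$ has not been optimized, and the algorithm has not been implemented.

\end{document}
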